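# Tight Lower Bounds for Node-Potential Algorithms for the Fractional $k$-Server Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fractional $k$-server algorithms on trees that keep one dual variable per node, tied to the mass of its subtree by a fixed continuous, strictly increasing function. For every choice of these functions, the competitive ratio is $\Omega(\sqrt k)$ on a hierarchically well-separated tree (HST) of depth two with $2k$ leaves, and $\Omega(\log^2k)$ on a complete binary HST with $k+1$ leaves. Both bounds are tight for this class on these trees. In particular, we give functions that achieve $O(\sqrt k)$ on every tree of constant depth. We also show that the variant proposed by Chen (2015), claimed to be $O(\log k)$-competitive at depth two, has ratio $\Omega(k\log k)$ there. The hard trees have stretch polynomial in $k$.

## 1 Introduction

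In the $k$-server problem, requests arrive online in an $n$-point metric space, and each must be served by moving one of $k$ servers to it. Manasse et al. [MMS] introduced the problem and conjectured that its deterministic competitive ratio is $k$. Koutsoupias and Papadimitriou [KP] proved the bound $2k-1$, and Coester et al. [CKZ] recently gave a proof of the conjecture.

Bansal et al. [BBMN] obtained the first randomized ratio polylogarithmic in $k$ and $n$, by rounding a fractional algorithm on an HST. Bubeck et al. [BCLLM] improved the fractional ratio to $O(\ell\log k)$ on trees of depth $\ell$ and to $O(\log^2k)$ on all HSTs; see also [BGMN]. For general metrics there is a lower bound of $\Omega(\log^2k)$ [BCR], and a recent preprint gives a matching upper bound [OAI].

The simplest primal-dual design on a tree keeps one dual variable $b_v$ per node $v$. It maintains a fixed relation $u_v=f_v(b_v)$, where $u_v$ is the server mass missing below $v$. We call such algorithms *node-potential algorithms*. They are the mirror descent algorithms whose regularizer is a sum of functions of the subtree masses. With exponential $f_v$, the design gives ratio $O(\log k)$ for weighted paging [BBN1] and $O(\log^2k)$ on HSTs with $n=k+1$ [BBN2, BCLL]. Chen [Chen] used it for $n=k+1$ and proposed a variant for arbitrary $n$, with a claimed ratio of $4\ell\ln(1+k)$.

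The best algorithms on trees are more complicated. The algorithm of [BCLLM] has one variable at $v$ for each leaf below $v$. The ratio $O(\log k)$ on HSTs with $n=k+1$ was obtained by recursive gluing [BCLL] and by conditional entropy [CL]. Coester and Lee [CL] explain informally why the sum of entropies loses a factor of the depth. Bansal and Coester [BC] argue, for the more general metric allocation problem, that update rates should be decoupled from masses. However, we know of no lower bound for node-potential algorithms on HSTs beyond the $\Omega(\log k)$ that holds for all algorithms.

In this paper we determine how far a better choice of the $f_v$ can go.

- When $n=k+1$, every node-potential algorithm has ratio $\Omega(\log^2k)$ on the complete binary HST with stretch at least $n^3$ (Theorem 3.4). So the known $O(\log^2 k)$ bounds for this design cannot be improved.
- When $n=2k$, every node-potential algorithm has ratio $\Omega(\sqrt k)$ on an HST of depth two with stretch at least $\sqrt k$ (Theorem 4.3). The optimal fractional ratio there is $\Theta(\log k)$, so the gap is exponential.
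- Some node-potential algorithm has ratio $O(\ell^{5/2}\sqrt k)$ on every tree of depth $\ell$ (Theorem 4.6).
- Chen's variant, which changes the $f_v$ as it runs, has ratio $\Omega(k\log k)$ on an HST of depth two with stretch at least $k^3$, for odd $k$ (Theorem 5.1). Hence Theorem 4.7 of [Chen] is false. The existence of an $O(\log k\log^2n)$-competitive algorithm, which Chen deduces from it, does follow from [BCLLM].

These lower bounds concern the actual movement cost of the stated algorithms. They are not lower bounds for the $k$-server problem itself.

The first two proofs play two requirements against each other. A potential must be steep, or cheap requests will move mass across a long edge. But steep potentials delay a necessary move, and the adversary can profit from the delay. Slow delivery of servers to a subtree was exploited by Bansal et al. [BEJK] against deterministic algorithms for the $(h,k)$-server problem. Our upper bound borrows their idea of weighting excess and deficit by depth.

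## 2 Preliminaries

We follow the notation of [Chen]. Let $T$ be a rooted tree of depth $\ell$ with $n>k$ leaves. Requests occur at leaves. The edge from $v$ to its parent has length $D(v)>0$, and the subtree $T_v$ has $|T_v|$ leaves. In a *$\sigma$-HST*, all leaves have the same depth, edges at the same depth have the same length, and lengths fall by the *stretch* $\sigma>1$ from each level to the next.

**Definition 2.1.** A *state* is a vector $u\in[0,1]^n$, indexed by leaves, with sum $n-k$. We call $u_v=\sum_{p\in T_v}u_p$ the *hole mass* of $v$, and $z_v=|T_v|-u_v$ its *server mass*. A leaf $p$ is *live* if $u_p<1$. A fractional algorithm serves a request $q$ by moving to a state with $u_q=0$, and pays $\sum_vD(v)|\Delta u_v|$. It is *$\rho$-competitive* if its total cost is at most $\rho\cdot OPT$ plus a constant.

**Definition 2.2.** A *node-potential algorithm* is given by a continuous, strictly increasing function $g_v:[0,|T_v|]\to\mathbb R$ with $g_v(0)=0$ for every non-root node $v$. Put
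$$b_v=g_v(u_v),\qquad \pi_p=\sum_{v\neq\text{root}:\ p\in T_v}b_v .$$
On a request $q$, the algorithm moves from $u$ to the state $u'$ with $u'_q=0$ such that, for some number $a$ and every leaf $p\ne q$,
$$\Delta u_p\ge0,\qquad \Delta\pi_p\le a,\qquad \Delta\pi_p=a\ \text{ if }u'_p<1. \tag{2.1}$$

Thus $g_v=f_v^{-1}$, and (2.1) keeps the dual constraints of the unrequested live leaves tight. The functions may depend on $T$, $k$ and $v$ in any way. We do not require the dual bound $b_v\le 2D(v)$. The invariants in Section 3 of [Chen] are the case $g_v(u)=2D(v)\ln(1+ku/|T_v|)/\ln(1+k)$.

Let $\Phi(u)=\sum_v\int_0^{u_v}g_v$, and let $\mathcal B(x,u)=\Phi(x)-\Phi(u)-\langle\pi(u),x-u\rangle$ be its Bregman divergence. The next two lemmas adapt standard facts about Bregman projections [Bre]. All proofs are collected in the Appendix.

**Lemma 2.3.** *For every $s\in[0,u_q]$, exactly one state $u(s)$ with $u_q(s)=s$ satisfies (2.1). It minimizes $\mathcal B(\cdot,u)$ among the states with $q$-coordinate $s$. For $s'<s$, condition (2.1) also holds for the move from $u(s)$ to $u(s')$. The state $u(0)$ depends continuously on $u$. If $n=k+1\ge3$, then $\Delta\pi_p=a$ for all $p\ne q$.*

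To *pin* a set $Q$ of at most $k$ leaves is to request its leaves cyclically and pass to the limit. For a pinning, we charge the algorithm the cost of moving directly from the initial state to the limit, and we require the offline solution to cover $Q$. A single request is the pinning of a singleton.

**Lemma 2.4.** *The following hold for every node-potential algorithm.*

1. *The limit exists, vanishes on $Q$, and satisfies (2.1) for all $p\notin Q$. If $n=k+1\ge3$, then $\Delta\pi_p=a$ for all such $p$.*
2. *If several sets whose union has at most $k$ leaves are pinned cyclically, then $u$ tends to $0$ on their union.*
3. *A $\rho$-competitive algorithm is also $\rho$-competitive on finite sequences of pinnings.*

Condition (2.1) is preserved when moves are composed and their numbers $a$ are added. It therefore applies to any period during which $p$ is not requested. Since the algorithm is deterministic, the adversary may choose requests by looking at its state.

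## 3 An $\Omega(\log^2k)$ Lower Bound on an HST when $n=k+1$

Let $T$ be the complete binary $\sigma$-HST with $n=2^\ell=k+1$ leaves, where $\ell$ is large and $\sigma\ge n^3$. Write $D_j$ for $D(v)$ at depth $j$. Fix a node-potential algorithm.

The adversary uses the two halves of the tree differently. In one half it pushes the hole away as cheaply as it can. In the other it pushes the hole back, while making it oscillate at all levels.

Multiplying all $g_v$ by one positive constant does not change the algorithm. So we may assume
$$\max_{v\text{ of depth}\ \ge2}\ g_v(1/2)/D(v)=1. \tag{3.1}$$
Let $x$ attain the maximum and let $y$ be its parent. Choose one leaf below $x$ and one below its sibling. At any time one of these two leaves is *current*, and the offline solution covers every leaf except the current one. Let $R$ be the child of the root that is not an ancestor of $x$.

The construction has two parameters: a node $s\in T_R$ of depth $i\le\ell/2$, and a number $t\in[1/8,1/4]$. For $i\le j\le\ell-1$ put
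$$t_j=2^{i-j}t,\qquad \alpha_j=4^{j-\ell},\qquad m_j=(1-\alpha_j)t_j,\qquad M_j=(1+2\alpha_j)t_j .$$
Then
$$M_j\le\tfrac12,\qquad M_j=m_{j+1}+M_{j+1},\qquad m_j-m_{j+1}\ge t_{j+1},\qquad \alpha_j\sigma\ge28\ell^2. \tag{3.2}$$

We use two operations. A *switch* changes the current leaf and then pins all leaves outside $T_s$ except the new current one. A *step at* a leaf $q\in T_s$ pins $q$ together with all leaves outside $T_s$ except the current one. Only switches cost the offline solution anything.

> **Algorithm 3.1: the adversary.**
>
> Start with a switch. Then repeat the following *cycle*: make switches until $u_s>M_i$, and call Lower$(s)$.
>
> Lower$(v)$, for $v$ of depth $j$, ends as soon as $u_v<m_j$, aborting any call nested in it. Until then it runs two stages.
>
> 1. While $u_v>M_j$, make steps at the leaves of $T_v$ in cyclic order. If $j=\ell-1$, continue to do so until the call ends.
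> 2. Call Lower on the two children of $v$ alternately.

Let $a$ now denote the running total of the numbers in (2.1). The *clock* of a node $v$ is
$$\mu_v=a-\sum_{w\ne\text{root}:\ v\in T_w}b_w .$$
By Lemma 2.4, the clock of a leaf stands still while that leaf is not pinned.

For $v\in T_s$ of depth $j\le\ell-2$, define
$$\tau_v=\frac{\alpha_{j+1}D_{j+1}}{\ell}+\sum_{w\text{ child of }v}\bigl(g_w(M_{j+1})-g_w(m_{j+1})\bigr),\qquad \kappa_v=\frac{\alpha_{j+1}t_{j+1}D_{j+1}}{2\tau_v}.$$
Here $\tau_v$ will bound the clock time of one call to a child of $v$, and $\kappa_v$ is the resulting cost per unit of time. Let $K_v$ be the sum of $\kappa_w$ over the nodes $w\in T_v$ of depth at most $\ell-2$. Since $\kappa_v\le\ell t_j/4$, we have
$$K_v\le\ell^2t_j/4. \tag{3.3}$$

The first lemma says that the rates of all levels add up.

**Lemma 3.1.** *Let $v$ have depth $j$. During stage 2 of Lower$(v)$, whether or not it is aborted, the algorithm pays at least $K_v(\Delta\mu_v-10D_{j+1})$ on the edges below $v$.*

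The second compares this cost with the cost of the switches.

**Lemma 3.2.** *The competitive ratio is at least $K_s/8$.*

By (3.1), a function $g_w$ cannot be steep at most scales of mass. This lets us choose the parameters.

**Lemma 3.3.** *There are $s$ and $t$ with $K_s=\Omega(\ell^2)$.*

Lemmas 3.2 and 3.3 give the result of this section.

**Theorem 3.4.** *Let $n=k+1$ be a power of two and let $\sigma\ge n^3$. On the complete binary $\sigma$-HST with $n$ leaves, every node-potential algorithm has competitive ratio $\Omega(\log^2k)$.*

This bound is tight. Mirror descent with the regularizer $\sum_vD(v)(u_v+\delta_v)\ln(u_v+\delta_v)$, where $\delta_v=|T_v|/n$, is $O(\ell\log n)$-competitive for metrical task systems on trees of depth $\ell$ at a suitable learning rate [BCLL]. Charging the requested leaf until its hole mass is zero makes it a node-potential algorithm for $n=k+1$.

## 4 A Tight $\Theta(\sqrt k)$ Bound on Trees with Constant Depth

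For the lower bound, let the root have two children $A$ and $C$, each with $k\ge9$ leaves. Leaf edges have length $1$, and $D(A)=D(C)=\sigma$. Fix a $\rho$-competitive node-potential algorithm.

Write $z=z_A$, so that $u_A=k-z$ and $u_C=z$. The function $G(z)=g_C(z)-g_A(k-z)$ is increasing. For leaves $p$ of $A$ and $c$ of $C$,
$$\pi_c-\pi_p=G(z)+b_c-b_p. \tag{4.1}$$

In each of the two subtrees, take the second largest of the leaf values $g_p(1/2)$. Let $\beta$ be the larger of these two numbers, and assume by symmetry that it comes from $A$. Then two leaves of $A$ have $g_p(1/2)\ge\beta$, and at least $k-1$ leaves of each subtree have $g_p(1/2)\le\beta$.

If $A$ lacks one server, the algorithm must not fetch it too quickly.

**Lemma 4.1.** *For every integer $1\le j\le k-1$, we have $G(j+1)-G(j)\ge(\sigma/\rho-3)\beta$.*

If $A$ lacks many servers, the algorithm pays for all of them in each round of requests, but $G$ still advances by only $O(\beta)$ per round.

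**Lemma 4.2.** *For $d=\lfloor(k-1)/8\rfloor$, we have $G(7d)-G(6d)\le16\rho\sigma\beta$.*

Suppose that $\rho\le\sigma/6$. The two lemmas give $d\sigma/(2\rho)\le16\rho\sigma$, so $\rho^2\ge d/32\ge k/512$. This proves:

**Theorem 4.3.** *Let $k\ge9$. On the $\sigma$-HST of depth two with two subtrees of $k$ leaves each, every node-potential algorithm has competitive ratio at least $\min\{\sigma/6,\ \sqrt k/23\}$.*

The potentials along a path of nodes with one child act as their sum. By subdividing the two long edges, we therefore also get $\Omega(\sqrt k)$ for any fixed stretch, at depth $O(\log k)$.

For the upper bound, let $T$ be any tree of depth $\ell$, with arbitrary edge lengths. Put
$$\gamma(t)=\sqrt{\lceil t\rceil(\lceil t\rceil-t)},\qquad\text{so that}\qquad\int_{i-1}^{i}\frac{dt}{\gamma(t)}=\frac2{\sqrt i}\quad(i=1,2,\dots).$$

> **Algorithm 4.1: square-root potentials.** Run the node-potential algorithm with
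> $$g_v(u)=D(v)\int_{|T_v|-u}^{|T_v|}\frac{dt}{\gamma(t)} .$$

Let $y_v$ be the number of offline servers in $T_v$. We measure excess and deficit by
$$E(t,y)=\min\Bigl\{\bigl(1+\tfrac1\ell\bigr)\sqrt{(\lceil t\rceil-y)_+},\ \sqrt{\lceil t\rceil}\Bigr\},\qquad F(t,y)=\sqrt{y\,(y-t)_+}.$$
Let $c_0=0$ and $c_{j+1}=(1+1/\ell)(c_j+1)+\ell$. Then $c_j=O(\ell^2)$ for $j\le\ell$. For a node $v$ of depth $j\ge1$, put
$$\Theta_v=D(v)\left(c_j\sqrt k\int_0^{z_v}\frac{E(t,y_v)}{\gamma(t)}\,dt+(\ell+1-j)\int_{z_v}^k\frac{F(t,y_v)}{\gamma(t)}\,dt\right),$$
and let $\Theta=\sum_v\Theta_v\ge0$.

**Lemma 4.4.** *An offline move raises $\Theta$ by at most $O(\ell^{5/2}\sqrt k)$ times its cost.*

**Lemma 4.5.** *If the offline solution covers $q$, then serving $q$ with Algorithm 4.1 lowers $\Theta$ by at least $\sum_vD(v)(\Delta z_v)_+$.*

The total cost of the algorithm is at most twice the total of $\sum_vD(v)(\Delta z_v)_+$, plus a constant. Summing the two lemmas over all requests, we obtain:

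**Theorem 4.6.** *Algorithm 4.1 is $O(\ell^{5/2}\sqrt k)$-competitive on every tree of depth $\ell$. Hence, for each fixed $\ell\ge2$, the best ratio that node-potential algorithms can guarantee on all trees of depth at most $\ell$ is $\Theta(\sqrt k)$.*

## 5 An $\Omega(k\log k)$ Lower Bound for Chen's Algorithm on an HST with Depth Two

The algorithm in Section 4 of [Chen] computes masses and leaf counts over a changing set $S$ of live leaves. It is therefore not covered by Theorem 4.3, and needs its own example.

Consider a $\sigma$-HST of depth two with leaf edges of length $1$, and call the subtrees of the root *clusters*. Put $U_p=u_p+1/k$. Measure time by $\frac12\ln(1+k)$ times the total growth of Chen's dual variables $a_{S,t}$. By Lemma 4.1 and Theorem 4.6 of [Chen], a request $q$ in a cluster $X$ is served as follows.

- **(i)** Every live leaf $p$ outside $X$ has $\dot U_p=U_p/(\sigma+1)$.
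- **(ii)** Every live leaf $p\ne q$ in $X$ has $\dot U_p=\omega U_p$, for a common factor $1\le\omega\le2nk$.
- **(iii)** The other leaves $p\ne q$ do not change, and $u_q$ falls so that the total hole mass stays $n-k$.

In the printed pseudocode, $\omega$ is $\omega_0=\sum_{p\in S}U_p\big/\sum_{p\in S\cap X}U_p$. If the decrease of $b_X$ is passed down to its children, as in Chen's derivation of the rates, then $\omega=(\sigma\omega_0+1)/(\sigma+1)$. We use only (i)–(iii), so both readings are covered.

The weakness is that a cluster gives up servers in proportion to the hole mass on its live leaves. Cheap requests inside two busy clusters can make this mass $\Omega(k)$ in both. The two clusters then take a server from each other $\Omega(k\log k)$ times, while an idle server elsewhere is hardly touched.

**Theorem 5.1.** *Let $k=2m+1$ be large and let $\sigma\ge k^3$. On the $\sigma$-HST of depth two with clusters of sizes $2m$, $2m$ and $1$, every algorithm satisfying (i)–(iii) has competitive ratio $\Omega(k\log k)$.*

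## 6 Conclusion

With one fixed potential per node, the best competitive ratio is $\Theta(\sqrt k)$ on trees of constant depth at least two, and $\Theta(\log^2k)$ on the binary HSTs of Section 3. The better ratios of [BCLLM] and [CL] therefore cannot be recovered by any choice of node potentials. Our results do not cover those two algorithms. In particular, they do not decide whether the $O(\log^2k)$ analysis of [BCLLM] is tight.

## Appendix

### Proofs for Section 2

**Proof of Lemma 2.3.** The function $\Phi$ is strictly convex and has gradient $\pi$. So $\mathcal B(\cdot,u)$ has a unique minimizer $u'$ among the states with $u'_q=s$. It is characterized by the existence of a number $a$ such that, for all $p\ne q$,
$$\Delta\pi_p\ge a\ \text{ if }u'_p<1,\qquad\Delta\pi_p\le a\ \text{ if }u'_p>0 .$$
Condition (2.1) implies these inequalities, which proves uniqueness. If $s=u_q$, then $u'=u$ and we take $a=0$.

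Let $s<u_q$, and suppose that some $p\ne q$ has $u'_p<1$ and $\Delta u_p\le0$. Direct the edge above $v$ upward if $\Delta u_v<0$ and downward if $\Delta u_v>0$. Walk from $p$ to the nearest node that meets a directed edge, and then follow directed edges. By conservation of mass, the walk can continue until it reaches a leaf $p'$ with $\Delta u_{p'}>0$. In particular $p'\ne q$.

The edges climbed have $\Delta b_v\le0$. The edges descended have $\Delta b_v\ge0$, strictly so for the last one. Hence $a\le\Delta\pi_p<\Delta\pi_{p'}\le a$, a contradiction.

So every $p\ne q$ has $u'_p=1$ or $u'_p>u_p$. In either case $u'_p>0$, and (2.1) follows. If $n=k+1\ge3$, these positive numbers have sum at most $1$, so all are below $1$ and equality holds throughout.

Two consecutive moves satisfying (2.1) compose to one such move. By uniqueness, continuing from $u(s)$ leads to $u(s')$. Finally, $u(0)$ is the unique minimizer of a jointly continuous function over a fixed compact set, so it is continuous in $u$. ∎

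**Proof of Lemma 2.4.** (1) Let $u^0,u^1,\dots$ be the successive states, and let $x$ be a state that vanishes on $Q$. The optimality of each projection gives
$$\mathcal B(x,u^{r})+\mathcal B(u^{r},u^{r-1})\le\mathcal B(x,u^{r-1}).$$
Thus $\mathcal B(u^r,u^{r-1})\to0$, and by compactness $u^r-u^{r-1}\to0$. Each coordinate in $Q$ is zero once every $|Q|$ requests, so it tends to $0$. The other coordinates are nondecreasing, so they converge.

If some $p\notin Q$ is live in the limit, or if $n=k+1\ge3$, then the accumulated $a$ equals $\Delta\pi_p$ and converges, and (2.1) passes to the limit. Otherwise (2.1) holds for any large $a$.

(2) By (2.1), the limit minimizes $\mathcal B(\cdot,u^0)$ among the states that vanish on $Q$. So the argument in (1) applies to cyclic pinnings as well.

(3) Replace each pinning by finitely many passes, choosing the numbers of passes from the last pinning to the first. By (1) and continuity, the states at the ends of these blocks can all be made arbitrarily close to the limit states. The offline cost does not increase, and the claim follows from the triangle inequality. ∎

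### Proofs for Section 3

Let $v\in T_s$ have depth $j\le\ell-1$, and let $p$ be a leaf of $T_v$. Then $\mu_v-\mu_p$ is the sum of the $b_w$ on the path below $v$ to $p$. This sum is nonnegative, and by (3.1) it is at most $2D_{j+1}$ when $u_s\le1/2$. This gives the following fact.

$(*)$ *Suppose that some leaf of $T_v$ is not pinned during a period that ends with $u_s\le1/2$. Then $\Delta\mu_v\le2D_{j+1}$. If the period also begins with $u_s\le1/2$, then $|\Delta\mu_v|\le2D_{j+1}$.*

Also, a step inside $T_v$ never increases $u_v$, because no leaf outside $T_v$ loses hole mass. In particular $u_s\le1/2$ throughout stage 2 of Lower$(s)$.

**Proof of Lemma 3.1.** We use induction from $j=\ell-1$, where $K_v=0$. Let $j\le\ell-2$, and let $w,w'$ be the children of $v$. Write
$$D=D_{j+1},\qquad\varepsilon=2D_{j+2},\qquad m=m_{j+1},\qquad M=M_{j+1},\qquad\delta=\alpha_{j+1}t_{j+1}.$$
By $(*)$, one step changes $b_w-b_{w'}=\mu_{w'}-\mu_w$ by at most $2\varepsilon$. A step in $T_v$ moves $b_w$ and $b_{w'}$ in opposite directions, so each changes by at most $2\varepsilon$.

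Before every step of stage 2 we have $m_j\le u_v\le M_j$. By (3.2), at these times, and symmetrically in $w$ and $w'$,
$$u_{w'}\ge m\ \Rightarrow\ u_w\le M,\qquad\qquad u_{w'}<m\ \Rightarrow\ u_w>t_{j+1}=m+\delta. \tag{A.1}$$
In particular, every call to a child after the first makes at least one step.

By $(*)$, the first two calls advance $\mu_v$ by at most $4D$ in total. Let $N$ be the number of later calls, and let $\mu\ge\Delta\mu_v-4D$ be the advance of $\mu_v$ during them. Consider one of these calls, say Lower$(w)$. Applying (A.1) just before the last step of the preceding call shows that it starts with
$$b_w\le g_w(M)+2\varepsilon,\qquad b_{w'}\ge g_{w'}(m)-2\varepsilon. \tag{A.2}$$
The call has three properties.

(a) *If it is completed, it costs at least $\delta D$ on the edge above $w$.* It starts with $u_w>m+\delta$ and ends with $u_w<m$.

(b) *It advances $\mu_{w'}$ by at most $\varepsilon$ and $\mu_v$ by at most $\tau_v$.* The first bound is $(*)$. Before the last step we have $u_w\ge m$, so $u_{w'}\le M$, and the call ends with $b_{w'}\le g_{w'}(M)+2\varepsilon$. Hence $\mu_v=\mu_{w'}+b_{w'}$ advances by at most $g_{w'}(M)-g_{w'}(m)+5\varepsilon$. This is at most $\tau_v$ by (3.2).

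(c) *If $j+1<\ell-1$, its stage 1 advances $\mu_w$ by at most $9\varepsilon$.* Before the last step of that stage we have $u_w>M$, so $u_{w'}<m$. By (A.2), during the stage $b_w$ falls by at most $4\varepsilon$ and $b_{w'}$ rises by at most $4\varepsilon$. Now use $\mu_w=\mu_{w'}+b_{w'}-b_w$.

Since $0\le b_w\le D$, the $N$ calls advance $\mu_w$ by at least $\mu-D$. If $K_w>0$, then by (b) and (c) all but $9\varepsilon N$ of this advance occurs in stage 2 of calls to Lower$(w)$. Each use of the induction hypothesis loses a further $10D_{j+2}=5\varepsilon$. So the cost below $w$ is at least $K_w(\mu-D-14\varepsilon N)$, and likewise for $w'$.

By (3.2) and (3.3), $14\varepsilon(K_w+K_{w'})\le\delta D/2$. All calls except possibly the last are completed. By (a), the total cost below $v$ is therefore at least
$$(N/2-1)\,\delta D+(K_w+K_{w'})(\mu-D).$$
The first term equals $\kappa_v(N-2)\tau_v$. We have $N\tau_v\ge\mu$ by (b), and $\tau_v\le3D$ by (3.1). So the cost is at least $K_v(\mu-6D)\ge K_v(\Delta\mu_v-10D)$. ∎

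**Proof of Lemma 3.2.** Suppose first that some call never ends, and take a deepest such call. By Lemma 2.4(2) it leaves stage 1, so it completes infinitely many calls to its children. By (a), the algorithm pays an unbounded amount while the offline solution pays nothing, and the ratio is infinite. We may thus assume that all calls end.

After every operation, all hole mass outside $T_s$ lies on the current leaf. Hence $\mu_y-\mu_s=\Gamma(u_s)$, where
$$\Gamma(h)=\sum_{v\ne\text{root}:\ s\in T_v}g_v(h)\ -\sum_{v\ne\text{root}:\ y\in T_v}g_v(1-h)$$
is increasing. Put $\Lambda=\Gamma(M_i)-\Gamma(m_i)$, and consider any cycle after the first.

*The online cost.* In a step, the current leaf is not pinned and does not lose hole mass, so $\mu_y$ does not decrease. Thus $\Delta\mu_s\ge-\Delta\Gamma$. By $(*)$, a step that ends with $u_s\le1/2$ lowers $\Gamma$ by at most $2D_2$. Consequently:

- stage 1 of Lower$(s)$ ends with $\Gamma\ge\Gamma(M_i)-2D_2$;
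- the whole call ends with $\Gamma(m_i)-2D_2\le\Gamma<\Gamma(m_i)$.

So stage 2 advances $\mu_s$ by at least $\Lambda-2D_2$. By Lemma 3.1, the cost below $s$ is at least $K_s(\Lambda-12D_2)$. The cost on the edge above $R$ is at least $(M_i-m_i)D_1=3\alpha_it\sigma D_2$, which is at least $17K_sD_2$ by (3.2) and (3.3). In total the algorithm pays at least $K_s(\Lambda+5D_2)$.

*The offline cost.* Suppose that the cycle has $N$ switches. The first $N-1$ of them end with $u_s\le M_i\le1/2$. Together they raise $\Gamma$ by at most $\Lambda+2D_2$ and, by $(*)$, raise $\mu_s$ by at most $2D_2$. So they raise $\mu_y$ by at most $\Lambda+4D_2$.

In each of these switches, the new current leaf is not pinned, and the hole mass of every node below $y$ on the path to it rises from $0$ to at least $1/2$. So each switch raises $\mu_y$, and every second one raises it by at least $g_x(1/2)=D(x)$. Hence $\lfloor(N-1)/2\rfloor D(x)\le\Lambda+4D_2$, which gives $ND(x)\le2\Lambda+10D_2$.

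A switch costs the offline solution at most $4D(x)$, so it pays at most $8(\Lambda+5D_2)$ per cycle. Repeating the cycle makes the additive constant negligible. ∎

**Proof of Lemma 3.3.** Let $L=\lfloor\ell/2\rfloor$. Choose $i$ uniformly from $\{1,\dots,L\}$, and then $s$ uniformly among the nodes of $T_R$ at depth $i$. Independently, let $t=2^{-2-\xi}$ with $\xi$ uniform in $[0,1]$.

Fix $L\le j\le\ell-2$, write $\alpha=\alpha_{j+1}\le1/4$, and let $v$ be a uniform node of $T_s$ at depth $j$. Given $(i,\xi)$, the node $v$ is uniform among the nodes of $T_R$ at depth $j$. So it is independent of $(i,\xi)$.

The number $\log_2t_{j+1}=i-\xi-j-3$ is uniform on an interval of length $L$. Any fixed number therefore lies in $[m_{j+1},M_{j+1}]$ with probability at most
$$\frac1L\log_2\frac{1+2\alpha}{1-\alpha}\le\frac{6\alpha}L .$$
Integrate this against $dg_w$ on $[0,1/2]$ for the two children $w$ of $v$. By (3.1), we get $\mathbb E[\tau_v]\le13\alpha D_{j+1}/L$.

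The subtree $T_s$ has $2^{j-i}$ nodes at depth $j$, and $2^{j-i}t_{j+1}=t/2\ge1/16$. By Jensen's inequality, their expected contribution to $K_s$ is at least
$$\frac1{32}\,\mathbb E\Bigl[\frac{\alpha D_{j+1}}{\tau_v}\Bigr]\ge\frac{L}{416}.$$
Summing over $j$ gives $\mathbb E[K_s]\ge L(\ell-1-L)/416$. ∎

### Proofs for Section 4

In the next two proofs, both the algorithm and the offline solution return to their starting configuration. The sequence can then be repeated, so the additive constant can be ignored.

**Proof of Lemma 4.1.** Choose leaves $p,p'$ of $A$ with $g_p(1/2),g_{p'}(1/2)\ge\beta$, and a leaf $c$ of $C$ with $g_c(1/2)\le\beta$. Let $W$ consist of $j+1$ leaves of $A$ and $k-j$ leaves of $C$, including these three.

Start with the servers on $W\setminus\{p'\}$, a state reached by pinning that set. Pin $W\setminus\{p,c\}$ and $W\setminus\{p',c\}$ alternately. Leaves outside $W$ keep hole mass $1$.

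A pinning of $W\setminus\{p,c\}$ starts with $u_p=0$, and ends with $u_p+u_c=1$ and $z=j+u_c$. If it ends with $u_c\le1/2$, then $\Delta\pi_c\ge\Delta\pi_p$ by (2.1). By (4.1), the quantity $G(z)+b_c$ then rises by at least $g_p(1/2)\ge\beta$. The same holds for $p'$.

This quantity starts at $G(j)$, and is at most $G(j+1)+\beta$ while $u_c\le1/2$. So $u_c>1/2$ after
$$N=\bigl\lfloor(G(j+1)-G(j))/\beta\bigr\rfloor+2$$
pinnings. Now pin $W\setminus\{p'\}$ again.

The algorithm has moved half a server from $C$ to $A$ and back, at cost at least $2\sigma$. The offline solution moves one server between $p$ and $p'$, at cost at most $2(N+1)$. Hence $\sigma\le\rho(N+1)$, which gives the claim. ∎

**Proof of Lemma 4.2.** Let $W$ be a set of $8d$ leaves of $A$ with $g_p(1/2)\le\beta$, split into two halves of size $4d$. Start with $6d$ servers in $W$ and the others in $C$. A *round* requests every leaf of the first half once, and then every leaf of the second half once. Since $C$ is not requested, $z\ge6d$ throughout. All server mass of $A$ stays in $W$, so the hole mass of $W$ is $8d-z\le2d$.

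After one half has been requested, some leaf $p$ of the other half has $u_p\le1/2$. Over this half-round, (2.1) gives $\Delta\pi_c\le\Delta\pi_p$ for any leaf $c$ of $C$. By (4.1),
$$\Delta G\le\Delta b_p-\Delta b_c\le g_p(1/2)\le\beta .$$
So each of the first $\lceil(G(7d)-G(6d))/(2\beta)\rceil$ rounds begins with $z\le7d$, that is, with hole mass at least $d$ in $W$. The hole mass of a leaf does not fall before it is requested, so each of these rounds costs at least $2d$.

After these rounds, pin the starting configuration. The offline solution moves $2d$ servers from $C$ to $W$ and back, at cost $8d(\sigma+1)\le16d\sigma$. Therefore $d\,(G(7d)-G(6d))/\beta\le16\rho d\sigma$. ∎

**Proof of Lemma 4.4.** An offline server crossing the edge above $v$ pays $D(v)$ and changes $y_v$ between two values $y$ and $y+1\le k$. Write $i=\lceil t\rceil$.

The difference $E(t,y)-E(t,y+1)$ vanishes for $i\le y$. It also vanishes for $i\ge(\ell+1)(y+1)$, where both terms equal $\sqrt i$. In between, it lies in $[0,\,2(\sqrt{i-y}-\sqrt{i-y-1})]$, and $2/\sqrt i\le2/\sqrt{y+1}$. By telescoping, its integral against $dt/\gamma(t)$ is at most $4\sqrt{\ell+1}$.

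The difference $F(t,y+1)-F(t,y)$ is nonnegative and vanishes for $i>y+1$. For $i\le y+1$ it is at most
$$1+\sqrt y\Bigl(\sqrt{y+1-t}-\sqrt{(y-t)_+}\Bigr)=O\Bigl(\sqrt{k/(y+2-i)}\Bigr).$$
Its integral against $dt/\gamma(t)$ is therefore $O(\sqrt k)\sum_{i=1}^{y+1}(i(y+2-i))^{-1/2}=O(\sqrt k)$.

Since $c_j=O(\ell^2)$, we get $|\Delta\Theta_v|=O(\ell^{5/2}\sqrt k)\,D(v)$. ∎

**Proof of Lemma 4.5.** Follow the path of Lemma 2.3. Along it, $b_v$ is nonincreasing if $q\in T_v$ and nondecreasing otherwise. Parametrize the path by the total variation of the $b_v$. Then $a$, $b_v$, $z_v$ and $\Theta_v$ are Lipschitz, and it suffices to compare derivatives almost everywhere.

Put $\lambda_v=|\dot b_v|$. For $v$ of depth $j$, write
$$E_v=E(z_v,y_v),\qquad F_v=F(z_v,y_v),\qquad H_v=c_j\sqrt k\,E_v-(\ell+1-j)F_v .$$
We have $D(v)\dot z_v=-\gamma(z_v)\dot b_v$ and $\dot\Theta_v=-H_v\dot b_v$. So we must prove, with sums over non-root nodes,
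$$\sum_{v:\ q\in T_v}\lambda_v\bigl(\gamma(z_v)+H_v\bigr)\le\sum_{v:\ q\notin T_v}\lambda_vH_v. \tag{A.3}$$

Let $V_v=\dot a-\sum_{w\ne\text{root}:\,v\in T_w}\dot b_w$. On crossing the edge above $v$ in the direction away from $q$, the value $V$ falls by $\lambda_v$. By (2.1), $V_p=0$ at every live leaf $p\ne q$. An edge with $\lambda_v>0$ has a live leaf on its far side from $q$, so $V\ge0$ at both of its ends.

Take $0<\theta<V_q$, different from all the $V_v$. The nodes with $V_v>\theta$ form a connected set containing $q$. Let $x$ be its highest node, of depth $j$, and let $w_1,\dots,w_r$ be the nodes outside the set whose parents are inside. The edges across which $V$ passes $\theta$ are those above the $w_i$, together with the edge above $x$ if $x$ is not the root. We claim that
$$\gamma(z_x)+H_x\le\sum_iH_{w_i}. \tag{A.4}$$
At the root the left side is $0$, because $z_x=y_x=k$. So integrating (A.4) over $\theta$ gives (A.3).

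A leaf of $T_x$ that lies below no $w_i$ is either $q$ or not live, so it has $z_p\le y_p$. Hence
$$z_x-y_x\le\sum_i(z_{w_i}-y_{w_i}),\qquad\sum_iy_{w_i}\le y_x .$$
Let $Z=\sum_iE_{w_i}$. Then $\sum_i(\lceil z_{w_i}\rceil-y_{w_i})_+\le Z^2$, and so
$$E_x\le\bigl(1+\tfrac1\ell\bigr)Z,\qquad\sum_i(y_{w_i}-z_{w_i})_+\le(y_x-z_x)_++Z^2 .$$
By Cauchy–Schwarz, $\sum_iF_{w_i}\le F_x+\sqrt k\,Z$.

Also $\gamma(z_x)\le F_x+\sqrt k\,E_x$. Indeed, if $z_x\le y_x$ then $\gamma(z_x)\le F_x$, and otherwise $E_x\ge1$ and $\gamma(z_x)\le\sqrt k$.

Every $w_i$ has depth at least $j+1$. Therefore
$$\sum_iH_{w_i}\ \ge\ (c_{j+1}-\ell)\sqrt k\,Z-(\ell-j)F_x\ \ge\ (c_j+1)\sqrt k\,E_x-(\ell-j)F_x\ \ge\ \gamma(z_x)+H_x .$$
This proves (A.4). ∎

### Proof for Section 5

**Proof of Theorem 5.1.** Call the clusters $A$, $B$ and $\{c\}$. Fix sets $P_A\subset A$ and $P_B\subset B$ of sizes $m+1$ and $m$. Let $Y$ consist of $c$, of $P_B$, and of $m$ leaves of $P_A$. Write $u(Q)=\sum_{p\in Q}u_p$.

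To *clear* a set $Q$ of at most $k$ leaves is to request it cyclically until $u(Q)\le1/k$. This takes finitely many requests. Indeed, while $u(Q)>0$ some leaf outside $Q$ is live. By (i) and (ii), at least a fixed positive fraction of the hole mass removed from a requested leaf then leaves $Q$. So $u(Q)$ falls geometrically from pass to pass.

A *phase* for $X\in\{A,B\}$ first clears $P_X$, and then requests $\lfloor m/4\rfloor$ *extra* leaves of $X\setminus P_X$, once each. An *epoch* starts with $u(Y)\le1/k$, runs
$$N=\lfloor(m/15)\ln(k/8)\rfloor$$
phases for $B,A,B,A,\dots$, and ends by clearing $Y$. After an initial clearing of $Y$, epochs can be repeated indefinitely. We analyze one of them.

*The requested leaves stay live.* Once $P_X$ is cleared, its leaves have $1/k\le U_p\le2/k$. They then grow at a common exponential rate. An extra leaf, after its request, grows at the same rate from the value $1/k$. So when the first of all these leaves reaches hole mass $1$, every $p\in P_X$ has $U_p\ge1/2$. It follows that they all stay live as long as
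$$u(P_X)<m/2-1. \tag{A.5}$$
The extra requests add at most $m/4$ to $u(P_X)$, so (A.5) holds to the end of the phase.

*A phase moves little mass between clusters.* During a phase for $X$, an unrequested leaf of $X$ stays live for time at most $\ln(k+1)$, by (ii). So the extra requests take time at most $\ln(k+1)$. Likewise, after the first $\ln(k+1)$ time units of the clearing, no leaf of $X\setminus P_X$ is live, and $z_X\le|P_X|$ until the clearing ends.

By (i), server mass enters $X$ at rate at most $2n/\sigma$. A phase therefore raises $(z_X-|P_X|)_+$ by at most $4n\ln(k+1)/\sigma=o(1/N)$. Thus $z_X\le|P_X|+1$ for both clusters throughout the $N$ phases. Since $|P_A|+|P_B|=k$, also $z_X\ge|P_X|-2$. At most $3$ units of server mass enter a cluster during its phase.

*The server at $c$ leaves slowly.* In the phase following a phase for $X$, we have $u(P_X)\le1/k+m/4+3$, so (A.5) still holds. The set $P_X$ and the extra leaves are thus live, and they carry hole mass at least $\lfloor m/4\rfloor-1\ge m/5$. By (i), $X$ loses server mass at rate at least $m/(5(\sigma+1))$. So this phase lasts for time at most $15(\sigma+1)/m$. The same bound holds for the first phase, whose clearing is empty.

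By (i), each phase multiplies $U_c$ by at most $e^{15/m}$. Initially $U_c\le2/k$, so $u_c\le1/4$ during all $N$ phases.

*The costs.* After a phase for $A$ we have $z_A\ge m+1-1/k$. After a phase for $B$ we have
$$z_A\le k-(m-1/k)-3/4=m+1/4+1/k .$$
Every phase except the first therefore costs the algorithm at least $\sigma/2$.

The offline solution moves the server from $c$ to the uncovered leaf of $P_A$ at the start of the epoch, and returns it before $Y$ is cleared. In each phase it serves the extra leaves with one server of the same cluster, at cost at most $k$. Its cost per epoch is at most $4(\sigma+1)+Nk\le5\sigma$. The competitive ratio is thus at least $(N-1)/10=\Omega(k\log k)$. ∎
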